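# A Parity Law for Conditional Feature Screening in Gaussian Varying-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations feature screening requires when the response depends, through an unknown link, on an index whose $s$ active coefficients vary with an exposure variable. The $p\ge 4s^2$ predictors are Gaussian with known covariance and independent of the exposure. The active effects have comparable size, and $K$ bounds their normalized total variation. The answer is governed by the lowest odd and the lowest even Hermite order of the link, $k_o$ and $k_e$. Up to constants, the minimax sample size for sure screening is

$$s\log p+\min\Big\{Ks,\ s^{(k_o+1)/2}\sqrt{K\log p},\ s^{k_e/2+1}\log p\Big\},$$

and the optimal sample size for marginal screening is

$$\min\Big\{s^{k_o}\big(\log p+\sqrt{K\log p}\big),\ s^{k_e}\log p\Big\}.$$

A rank-based procedure attains the second size without knowing the link, $s$ or $K$. For $s$ at least polylogarithmic, polynomials of logarithmic degree cannot improve on it by more than logarithmic factors. The lower bounds hold, with independent predictors, for every fixed link of finite chi-square information. The upper bounds also allow the link to vary with the exposure, subject to a sign condition.

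**KEY WORDS:** computational-statistical gap; conditional screening; exposure variable; minimax sample size; sure screening property.

## 1. Introduction

Feature screening reduces a very large set of predictors to a short list that should contain all the active ones. Fan and Lv (2008) introduced it for linear models. Zhu et al. (2011) removed the model specification by correlating each predictor with the indicators $I(Y\le y)$. Effects that change with an exposure variable $u$, such as age, may average to zero, which led to the conditional procedures of Fan et al. (2014), Liu et al. (2014) and Wen et al. (2018). Zhou et al. (2018) joined the two ideas in their C-SIRS procedure. They studied its ranking when the response depends on the predictors through $\mathbf x^{\mathsf T}\boldsymbol\beta(u)$ and an unspecified link.

However, these results do not say how many observations this problem requires. With $s$ independent active predictors of equal strength, the guarantee for C-SIRS needs $n$ of order at least $s^4\log^2p$. For a link that is symmetric in the index, the C-SIRS utility is zero. It remains to find the cost of the variation in $\boldsymbol\beta(u)$, to decide whether smoothness in $u$ is needed, and to measure what is lost by examining one predictor at a time.

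Sharp answers are known in two boundary cases. The first is that of constant coefficients. Neykov et al. (2015) obtained the order $s\log p$ for links with a first-order signal. Damian et al. (2024) introduced the generative exponent $k$, the lowest Hermite order of a link. Chen et al. (2026) showed that in the very sparse regime efficient learning takes about $s^k$ observations, with a statistical query lower bound. The second case is the linear link, for which Ramesh et al. (2021) found the cost of recovering a support shared by many independent coefficient vectors. Cai et al. (2026) give sharp rates for the related problem of estimating a subspace shared by several tasks. To our knowledge, matching bounds for screening have not been obtained when the link is general and the coefficients vary.

In this paper we give such bounds for Gaussian predictors with known covariance and active effects of comparable size. The generative exponent alone no longer determines the answer, because odd and even orders behave differently. An odd-order effect changes sign with the coefficient, so it must be detected locally in $u$, at a cost that grows like $\sqrt K$. An even-order effect can be pooled over all exposures and needs no smoothness. Guerre and Lavergne (2002) found a related use of the variance against rough alternatives in specification testing. Our bounds also identify the links of finite chi-square information for which marginal screening is rate optimal at every $K$: they are those with $k_o=1$ and $k_e\in\{2,\infty\}$.

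Section 2 describes the procedure and states the theorems. Section 3 works out examples, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2. Conditional Screening with Hermite Utilities

### *2.1. Some Preliminaries*

We observe $n$ independent copies of $(\mathbf x,u,Y)$, where $\mathbf x=(X_1,\dots,X_p)^{\mathsf T}\sim N(0,\Sigma)$ is independent of $u$ and $Y$ is real. The varying-index model is

$$Y\perp\!\!\!\perp \mathbf x\mid (Z,u),\qquad Z=\mathbf x^{\mathsf T}\boldsymbol\beta(u),\qquad \boldsymbol\beta(u)^{\mathsf T}\Sigma\boldsymbol\beta(u)=1. \tag{2.1}$$

This is condition (A3) of Zhou et al. (2018) with a normalized index. The *link* is the conditional law of $Y$ given $(Z,u)$. The active set is $\mathcal A=\{j:\beta_j\not\equiv0\}$.

Let $\xi_j$ be the standardized residual of $X_j$ on the other predictors, and put

$$\gamma_j(u)=\operatorname{corr}(\xi_j,Z\mid u)=\beta_j(u)\operatorname{var}^{1/2}(X_j\mid \mathbf x_{-j}).$$

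If $\Sigma=I$, then $\xi_j=X_j$ and $\gamma_j=\beta_j$. Let $h_0,h_1,\dots$ be the Hermite polynomials, orthonormal under $N(0,1)$, and define $\tau_k(u,y)=E\{I(Y\le y)h_k(Z)\mid u\}$. Lemma 1 below gives

$$E\{I(Y\le y)h_k(\xi_j)\mid u\}=\tau_k(u,y)\,\gamma_j(u)^k. \tag{2.2}$$

For $\Sigma=I$ and $k=1$ this is the conditional covariance used by C-SIRS. The case $k=2$ is close to the second-moment screening of Jiang and Liu (2014).

We estimate squared local averages of such quantities as follows. Let $\psi=\psi(\mathbf x,u,Y)\in\mathbb R^q$ be a feature. Take a subsample whose size is Poisson with mean $\nu$; running out of observations counts as a failure. Divide the range $[0,1]$ of $u$ into $B$ equal bins, and give each observation an independent uniform label in $\{1,\dots,R\}$. Bins and labels form $BR$ cells. For $t>0$ define

$$U_{\mathcal C}=\frac{BR}{\nu\sqrt q}\sum_{i\ne i'\in \mathcal C}\psi_i^{\mathsf T}\psi_{i'},\qquad W=\frac1{\sqrt{BR}}\sum_{\text{cells }\mathcal C}[U_{\mathcal C}]_{\sqrt{BR/t}}, \tag{2.3}$$

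where $[\,\cdot\,]_M$ clips its argument to $[-M,M]$.

The screening procedure sets aside $\lceil\log n\rceil$ observations and takes $\nu=n/4$. Let $\mathcal G$ consist of all $(y,k,B,R)$ such that $y$ is a response set aside, $1\le k\le\log n$, and $B,R\in\{1,2,4,\dots\}$ are at most $n^2$. With $t=\log(p^2|\mathcal G|)$, the utility of $X_j$ is

$$\widehat\omega_j=\max_{\mathcal G}W,\qquad\text{computed with }\ \psi=I(Y\le y)h_k(\xi_j). \tag{2.4}$$

It uses the responses only through their ranks. Given the $\xi_j$, all utilities can be computed in $O(np\log^4n)$ operations.

### *2.2. Theoretical Properties*

Throughout, $s\ge4$, $p\ge4s^2$, $K\ge3$ and $\kappa\ge3$. We write TV for total variation on $[0,1]$ and assume the following conditions.

**(C1)** *(The Design)* Model (2.1) holds, $u$ is uniform on $[0,1]$, and $\Sigma$ is known and nonsingular.

**(C2)** *(The Coefficients)* We have $|\mathcal A|\le s$ and $\mathrm{TV}(\Sigma^{1/2}\boldsymbol\beta)\le K$. For $j\in\mathcal A$,

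$$\int\gamma_j^2\ge\frac1{\kappa s},\qquad \sup_u\gamma_j^2(u)\le\frac\kappa s,\qquad \mathrm{TV}(\gamma_j)\le\frac K{\sqrt s}.$$

**(C3)** *(The Link)* Call $y$ *good* for order $k$ if $\tau_k(u,y)\ge1/\kappa$ for all $u$, or $\tau_k(u,y)\le-1/\kappa$ for all $u$. Call $k$ *visible* if its good values have probability at least $1/\kappa$ under the law of $Y$. The number $k_o$ is a visible odd order or $\infty$, the number $k_e$ is a visible even order or $\infty$, and at least one of them is finite.

Knowledge of $\Sigma$ is the model-X assumption of Candès et al. (2018). Condition (C2) allows jumps and sign changes of the coefficients. Condition (C3) asks for no moments of $Y$ and no smoothness of the link in $u$.

The lower bounds concern a *fixed link*, one that does not depend on $u$. Let $\chi$ be the chi-square divergence of the law of $(Z,Y)$ from the product of its marginals, and let $\lambda_k^2=E[E\{h_k(Z)\mid Y\}^2]$.

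**(L)** *(The Setting for Lower Bounds)* We have $\Sigma=I$, and the link is fixed with $0<\chi<\infty$. The numbers $k_o$ and $k_e$ are the smallest odd and even $k\ge1$ with $\lambda_k\neq0$, or $\infty$ if there is none.

By Lemma 4, a link in (L) satisfies (C3) with the same $k_o$ and $k_e$ once $\kappa$ is large enough. Define

$$n_{\rm all}=s\log p+\min\Big\{Ks,\ s^{(k_o+1)/2}\sqrt{K\log p},\ s^{k_e/2+1}\log p\Big\},$$

$$n_{\rm mar}=\min\Big\{s^{k_o}\big(\log p+\sqrt{K\log p}\big),\ s^{k_e}\log p\Big\}.$$

Terms with an infinite exponent are always omitted. The positive constants $c$ and $C$ depend only on $\kappa,k_o,k_e$ and, in lower bounds, on $\chi$.

**Theorem 1** (Minimax Sample Size).

*(i) There is a procedure, depending only on $\Sigma,s,K,\kappa,k_o,k_e$, with the following property. Under (C1)–(C3), if $n\ge Cn_{\rm all}$, then*

$$\Pr\big(\mathcal A\subseteq\widehat{\mathcal A},\ |\widehat{\mathcal A}|\le5\kappa s\big)\ge0.9.$$

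*(ii) Assume (L) and $n\le cn_{\rm all}$. For every procedure, even one that knows the link, there is a model with this link satisfying (C1) and (C2) for which*

$$\Pr\big(\mathcal A\subseteq\widehat{\mathcal A},\ |\widehat{\mathcal A}|\le p^{2/3}\big)\le1/4.$$

*Its curve $\boldsymbol\beta$ can be taken to be $K$-Lipschitz.*

Since $5\kappa s\le p^{2/3}$ for large $p$, the two parts match. The three terms in the minimum correspond to three strategies: fitting the direction in each bin, comparing pairs of observations with nearby exposures, and ignoring the exposure. The procedure in (i) generally searches over subsets, so we next consider the fast procedure (2.4).

**Theorem 2** (Sure Screening and Ranking Consistency). *Under (C1)–(C3), if $n\ge Cn_{\rm mar}$ and $\log n\le p$, then*

$$\Pr\Big(\min_{j\in\mathcal A}\widehat\omega_j>7\sqrt t\ge\max_{j\notin\mathcal A}\widehat\omega_j\Big)\ge1-2p^{-1}-2n^{-1/\kappa}.$$

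Thresholding at $7\sqrt t$ therefore recovers $\mathcal A$ exactly. If $k_e<\infty$, Theorems 1(i) and 2 also hold with $K=\infty$, that is, with no restriction on the variation of the coefficients.

A *marginal rule* scores each predictor by applying one common function to $(X_{ij},u_i,Y_i)_{i\le n}$. It retains the $d$ highest scores and breaks ties at random.

**Theorem 3** (Optimality among Marginal and Low-Degree Procedures). *Assume (L).*

*(i) If $n\le cn_{\rm mar}$ and $d\le p^{2/3}$, then every marginal rule has $\Pr(\mathcal A\subseteq\widehat{\mathcal A})\le2p^{-1/8}$ for some model with this link satisfying (C1) and (C2).*

*(ii) There is a prior on these models, with $\Pr(1\in\mathcal A)=\delta=1/\lfloor p/s\rfloor$, that has the following property. Fix $\epsilon\in(0,1)$, and let $c,C$ depend also on $\epsilon$. For an integer $D\ge1$ put $\Lambda=CD^2\log(2Dn)$, and suppose that*

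$$s\ge\Lambda,\qquad n\le c\min\big\{(s/\Lambda)^{k_o}\sqrt K,\ (s/\Lambda)^{k_e}\big\}.$$

*Let $f$ be a polynomial of degree at most $D$ in all $np$ predictor values, whose coefficients are arbitrary functions of the responses and exposures. Then*

$$E\{f-I(1\in\mathcal A)\}^2\ge(1-\epsilon-6\delta)\,\delta.$$

The estimator $f=0$ has risk $\delta$. Thus, when $s/p$ is small, low-degree polynomials gain almost nothing from the data in this range, even when they use all predictors jointly. This way of assessing computational difficulty is that of Schramm and Wein (2022).

## 3. Some Examples

If the link has densities $f(y\mid z)$, then $1+\chi\le\int\sup_zf(y\mid z)\,dy$. Hence $\chi<\infty$ for finite-valued responses. The same holds for normal or $t$ errors with a bounded location function and a scale bounded away from $0$ and $\infty$. Write $\ell=\log p$.

**Example 1.** Let $Y=g(Z+\sigma\varepsilon)$, with $g$ strictly increasing, $\sigma>0$ and $\varepsilon$ standard normal. Then $\lambda_k^2=(1+\sigma^2)^{-k}$, so $(k_o,k_e)=(1,2)$ and

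$$n_{\rm all}\asymp n_{\rm mar}=\min\{s(\ell+\sqrt{K\ell}),\ s^2\ell\}.$$

Variation costs nothing in order while $K\le\ell$, and its cost stops growing at $K=s^2\ell$.

**Example 2.** Let $\operatorname{logit}\Pr(Y=1\mid Z)=b+Z$. If $b=0$, symmetry gives $(k_o,k_e)=(1,\infty)$. Both thresholds then have order $s(\ell+\sqrt{K\ell})$ and are unbounded in $K$. If $b\ne0$, then $\lambda_2\ne0$, because the second derivative of the logistic function is odd and negative on $(0,\infty)$. The orders are then those of Example 1. A nonzero intercept thus removes the need for smoothness.

**Example 3.** Let $Y=(2-e^{-Z^2})\varepsilon$ with normal or Cauchy errors, a pure scale effect. The link is even, and $\Pr(|Y|\le1\mid Z)$ decreases strictly in $Z^2$, so $(k_o,k_e)=(\infty,2)$. Hence

$$n_{\rm all}=s\ell+\min\{Ks,\ s^2\ell\},\qquad n_{\rm mar}=s^2\ell.$$

Marginal screening loses a factor of order $s$ for bounded $K$, but is rate optimal once $K\ge s\ell$.

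**Example 4.** Let $\Pr(Y=1\mid Z)=\{1+g(Z)\}/2$ with $g(z)=(\sin z-\frac12e^{3/2}\sin2z)/4$. Here $g$ is odd, $Eg'(Z)=0$ and $Eg'''(Z)\ne0$, so $(k_o,k_e)=(3,\infty)$. Hence

$$n_{\rm all}=s\ell+\min\{Ks,\ s^2\sqrt{K\ell}\},\qquad n_{\rm mar}=s^3(\ell+\sqrt{K\ell}),$$

and a gap remains for every $K$.

In general, $n_{\rm all}\asymp n_{\rm mar}$ uniformly in $(s,p,K)$ exactly when $k_o=1$ and $k_e\in\{2,\infty\}$. If $k_o>1$, the orders differ at $K=3$. If $4\le k_e<\infty$, they differ for large $K$. In Examples 3 and 4 the C-SIRS utility of every predictor is zero, by (2.2).

## 4. A Brief Discussion

We have found the order of the sample size needed for screening in Gaussian varying-index models, both for unrestricted procedures and for marginal ones. For a fixed link, smoothness in the exposure can be dispensed with exactly when the link has an even-order signal.

The theory assumes a known predictor distribution and active effects of comparable size. It does not treat an unknown covariance, or links whose Hermite coefficients all change sign with the exposure. Theorem 3(ii) concerns low-degree polynomials and is only evidence about general efficient algorithms. We have not optimized the constants or studied finite-sample performance.

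## Appendix: Proof of Theorems

### *Appendix A: Proof of Theorem 1*

Write $\ell=\log p$ and $T=I(Y\le y)$. When $k$ and $y$ are fixed, write $\tau(u)=\tau_k(u,y)$, and note that $|\tau|\le1$.

For a standard normal vector $G$, let $H_k(G)$ collect the products $\prod_ih_{\alpha_i}(G_i)$ with $|\alpha|=k$. These are orthonormal, and there are at most $s^k$ of them when $G\in\mathbb R^s$. We write $w^{\otimes k}$ in the usual orthonormal basis of symmetric tensors, where its coordinates are $(k!/\alpha!)^{1/2}w^\alpha$.

For even $k$ we have $\|w\|^k=\langle I_s^{\otimes k/2},w^{\otimes k}\rangle$, and $I_s^{\otimes k/2}$ has Euclidean norm $s^{k/4}$. Rescaling and projecting onto symmetric tensors gives a vector $e_k$ with

$$\|e_k\|\le1,\qquad \langle e_k,w^{\otimes k}\rangle=s^{-k/4}\|w\|^k.$$

Put $\Gamma_k=\langle e_k,H_k\rangle$, with $\Gamma_0=H_0=1$.

**Lemma 1.** *Given $u$, let $G$ be a standard normal vector that is linear in $\mathbf x$, and let $w=\operatorname{cov}(G,Z\mid u)$. Then $E\{TH_k(G)\mid u\}=\tau(u)w^{\otimes k}$. If $\xi_j$ is independent of $G$ and $0\le i\le k$, then*

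$$E\{Th_i(\xi_j)H_{k-i}(G)\mid u\}=\binom ki^{1/2}\tau(u)\,\gamma_j(u)^i\,w^{\otimes(k-i)}.$$

*Proof.* Comparing the coefficients of $v^\alpha$ in

$$E\big(e^{v^{\mathsf T}G-\|v\|^2/2}\mid Z,u\big)=e^{(v^{\mathsf T}w)Z-(v^{\mathsf T}w)^2/2}$$

gives $E\{H_k(G)\mid Z,u\}=h_k(Z)w^{\otimes k}$. The first claim follows from (2.1). The second is the first applied to $(\xi_j,G)$. ∎

The next lemma uses truncation to obtain exponential confidence from second moments, as in robust mean estimation (Catoni, 2012).

**Lemma 2.** *Suppose $E(\psi\psi^{\mathsf T}\mid u)\preceq I_q$. Let $\mu_b$ be the mean of $\psi$ given that $u$ lies in bin $b$, and let $\theta=B^{-1}\sum_b\|\mu_b\|^2$. If $\max_b\|\mu_b\|^2\le a$ and $\nu a\le BR\sqrt q$, then*

$$\Pr\big(|W-\nu\theta/\sqrt{BRq}\,|>7\sqrt t\big)\le2e^{-t}.$$

*Suppose further that $a>0$, $\epsilon\in(0,1)$, $R$ is the smallest admissible element of $\{1,2,4,\dots\}$, and*

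$$\nu\ge98\,\epsilon^{-2}a^{-1}\sqrt q\,(\sqrt{Bt}+t). \tag{A.1}$$

*Then $7\sqrt{tBRq}/\nu\le\epsilon a$. Consequently $\widehat\theta=W\sqrt{BRq}/\nu$ is within $\epsilon a$ of $\theta$ with probability at least $1-2e^{-t}$.*

*Proof.* The $N=BR$ cells are independent Poisson samples of mean size $m=\nu/N$. Consider a cell in bin $b$, and let $V\preceq I_q$ be the second moment matrix of $\psi$ in that bin. The Mecke formula (Last and Penrose, 2017, Chapter 4) gives

$$EU_{\mathcal C}=\frac{m\|\mu_b\|^2}{\sqrt q}\le1,\qquad \operatorname{var}U_{\mathcal C}=\frac{2\operatorname{tr}V^2+4m\,\mu_b^{\mathsf T}V\mu_b}{q}\le6.$$

Without clipping, $W$ would have mean $\nu\theta/\sqrt{Nq}$. Put $M=\sqrt{N/t}$. Since $|U-[U]_M|\le U^2/(4M)$, clipping changes this mean by at most $7\sqrt t/4$. The clipped variables have variance at most 7 and differ from their means by at most $2M$. Bernstein's inequality gives $|W-EW|\le(\sqrt{14}+4/3)\sqrt t$ with probability at least $1-2e^{-t}$. This proves the first claim.

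For the second, minimality gives $BR\le\max\{B,\,2\nu a/\sqrt q\}$. In either case (A.1) implies the stated inequality. ∎

**Lemma 3.** *Suppose $E(\psi\mid u)=\tau(u)g(u)$, where $\|g\|^2\le a$ and the oscillations of $g$ on the $B$ bins sum to at most $CK\sqrt a$. Let $\bar\tau(u)$ be the average of $\tau$ over the bin containing $u$. Then*

$$\Big|\theta-\int\bar\tau^2\|g\|^2\Big|\le2CaK/B.$$

*Proof.* Let $o_b$ be the oscillation on bin $b$. For $u$ in that bin, $\|\mu_b-\bar\tau(u)g(u)\|\le o_b$. The squared norms of these two vectors therefore differ by at most $2\sqrt a\,o_b$. Integrate over $u$. ∎

*Proof of Theorem 1(i).* We use one of three routes, according to whether the first, second or third term attains the minimum in $n_{\rm all}$. Route F has $k=\min(k_o,k_e)$, route O has $k=k_o$, and route E has $k=k_e$. The net search in route F and the trace statistic in route E adapt devices used for constant coefficients by Damian et al. (2024).

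Set aside $J=\lceil4\kappa\rceil$ observations. With probability at least $1-e^{-4}$, one of their responses is good for order $k$. Take two independent Poisson subsamples with $\nu=n/4$. For $C$ large, the observations suffice with probability at least $0.98$. We carry out Steps 1 and 2 for each response $y$ set aside, and output the union of the resulting sets.

Fix a small constant $\epsilon$ and put $B_*=\lceil K/\epsilon\rceil$. In Steps 1 and 2 the constants $c,C$ do not depend on $\epsilon$. For $|S|=s$ define

$$G_S=\Sigma_{SS}^{-1/2}\mathbf x_S,\qquad w_S(u)=\operatorname{cov}(G_S,Z\mid u).$$

The vector $w_S$ is the image of $\Sigma^{1/2}\boldsymbol\beta$ under a matrix with orthonormal rows. Hence $\|w_S\|\le1$ and $\mathrm{TV}(w_S)\le K$. Moreover $\|w_S\|\equiv1$ when $S\supseteq\mathcal A$.

**Step 1.** We find a set that explains most of the index. In routes O and E, a candidate is a set $S$ of size $s$, and we put $r(u)=\|w_S(u)\|$. In route F, a candidate also includes a function $v(u)$ that is constant on each of the $B_*$ bins. Its values lie in a fixed $\epsilon$-net of the unit sphere of $\mathbb R^s$ with at most $(3/\epsilon)^s$ points. In this route we put $r=|v^{\mathsf T}w_S|$.

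By Lemma 1, the following features have conditional mean $\tau g$, with $\|g\|^2\le a$. They all satisfy $E(\psi\psi^{\mathsf T}\mid u)\preceq I_q$.

| Route | $\psi$ | $g$ | $a$ | $q$ | $B$ |
|---|---|---|---|---|---|
| F | $Th_k(v^{\mathsf T}G_S)$ | $(v^{\mathsf T}w_S)^k$ | $1$ | $1$ | $1$ |
| O | $TH_k(G_S)$ | $w_S^{\otimes k}$ | $1$ | $\le s^k$ | $B_*$ |
| E | $T\Gamma_k(G_S)$ | $s^{-k/4}r^k$ | $s^{-k/2}$ | $1$ | $1$ |

Apply Lemma 2 to the first subsample, with $e^t$ equal to $100J$ times the number of candidates. Condition (A.1) is checked in Step 3. With probability at least $1-0.02/J$, every estimate is within $\epsilon a$ of its target. Choose the candidate with the largest $\widehat\theta$, and call its set $\widehat S$. Its value of $\theta$ is within $2\epsilon a$ of the maximum.

Suppose $y$ is good. We claim that the chosen candidate satisfies

$$\int(1-r)\le C\epsilon. \tag{A.2}$$

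In route O, the map $w\mapsto w^{\otimes k}$ is $k$-Lipschitz on the unit ball. Lemma 3 gives $|\theta-\int\bar\tau^2r^{2k}|\le C\epsilon$ for every candidate. Comparison with a set $S\supseteq\mathcal A$ yields $\int\bar\tau^2(1-r^{2k})\le C\epsilon$. Since $|\bar\tau|\ge1/\kappa$, (A.2) follows.

In routes F and E, every candidate has $\theta\le a(\int|\tau|r^k)^2$. Put $\tau_*=\int|\tau|=|\int\tau|$. In route E, a set $S\supseteq\mathcal A$ has $\theta=a\tau_*^2$. In route F, take $S\supseteq\mathcal A$, and on each bin choose $v$ within $\epsilon$ of one value of $w_S$ on that bin. Then $\int\|v-w_S\|\le\epsilon+K/B_*\le2\epsilon$, so $\theta\ge a(\tau_*^2-C\epsilon)$. In both routes the chosen candidate therefore has

$$\Big(\int|\tau|r^k\Big)^2\ge\tau_*^2-C\epsilon.$$

Since $|\tau|\ge1/\kappa$, this gives (A.2).

**Step 2.** We use the chosen candidate to find the remaining active predictors. Condition on the first subsample, and write $G=G_{\widehat S}$ and $w=w_{\widehat S}$. For $j\notin\widehat S$, the residual $\xi_j$ is independent of $G$. Lemma 1 gives the following table, with the same properties as before.

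| Route | $\psi$ | $g$ | $a$ | $q$ | $B$ |
|---|---|---|---|---|---|
| F | $T\xi_jh_{k-1}(v^{\mathsf T}G)$ | $\sqrt k\,\gamma_j(v^{\mathsf T}w)^{k-1}$ | $k\kappa/s$ | $1$ | $B_*$ |
| O | $T\xi_jH_{k-1}(G)$ | $\sqrt k\,\gamma_jw^{\otimes(k-1)}$ | $k\kappa/s$ | $\le s^{k-1}$ | $B_*$ |
| E | $Th_2(\xi_j)\Gamma_{k-2}(G)$ | $\binom k2^{1/2}s^{-(k-2)/4}\gamma_j^2r^{k-2}$ | $\binom k2\kappa^2s^{-1-k/2}$ | $1$ | $1$ |

Apply Lemma 2 to the second subsample with $t=\log(100Jp)$. Add to $\widehat S$ every $j$ with $\widehat\theta>\epsilon a$. With probability at least $1-0.02/J$, all estimates are within $\epsilon a$ of their targets. Inactive predictors have $\theta=0$, so none is added, whether or not $y$ is good.

If $y$ is good and $j\in\mathcal A$, then (C2) and (A.2) give, for $0\le i\le2k$ and small $\epsilon$,

$$\int\gamma_j^2r^i\ge\frac1{\kappa s}-\frac{i\kappa}s\int(1-r)\ge\frac1{2\kappa s}.$$

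Hence $\theta\ge(c-C\epsilon)a>2\epsilon a$. In routes F and O this follows from Lemma 3, whose oscillation bound holds by (C2) and because $v$ is constant on bins. In route E it follows from the constant sign of $\tau$. So every active $j\notin\widehat S$ is added.

**Step 3.** We check (A.1), now treating $\epsilon$ as a constant.

In route F, Step 1 has $t\lesssim s\ell+sK$ and needs $n\gtrsim s\ell+sK$. Step 2 needs $n\gtrsim s(\sqrt{K\ell}+\ell)$, which is no larger in order.

In route E, both steps need $n\gtrsim s^{k/2+1}\ell$.

In route O, the two steps need, respectively,

$$n\gtrsim s^{k/2}(\sqrt{Ks\ell}+s\ell),\qquad n\gtrsim s^{(k+1)/2}(\sqrt{K\ell}+\ell).$$

This route is used only when $s^{(k+1)/2}\sqrt{K\ell}\le Ks$, that is, when $K\ge s^{k-1}\ell$. For $k\ge3$, both requirements then have order $s^{(k+1)/2}\sqrt{K\ell}$. For $k=1$, the second requirement has this order, and Step 2 uses neither $G$ nor (A.2). In that case we skip Step 1 and take any $\widehat S$ of size $s$.

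Thus $n\ge Cn_{\rm all}$ suffices. The total failure probability is below $0.1$. Outside the failure event, the union contains $\mathcal A$ and has at most $(J+1)s\le5\kappa s$ elements. ∎

We now assume (L). Put $\zeta_k(Y)=E\{h_k(Z)\mid Y\}$.

**Lemma 4.** *If $\lambda_k\neq0$, then order $k$ is visible for all sufficiently large $\kappa$.*

*Proof.* Here $\tau_k(u,y)=E\{I(Y\le y)\zeta_k(Y)\}$ does not depend on $u$. Suppose it vanishes for all $y$ in a set of full probability. Up to a null set, any half-line $(-\infty,y]$ is empty or is an increasing union of half-lines ending in that set. So $\tau_k$ vanishes everywhere and $\zeta_k=0$, a contradiction. Hence $\tau_k\ne0$ with positive probability. ∎

We next construct a prior. Let $B=\lfloor K/3\rfloor$, $s_1=\lfloor s/2\rfloor$ and $s_2=s-s_1$. Define

$$\eta_i(u)=\pm s_1^{-1/2}\cos(\pi Bu/2)\quad(i\le s_1),\qquad \eta_i(u)=\pm s_2^{-1/2}\sin(\pi Bu/2)\quad(s_1<i\le s).$$

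The signs are independent and uniform, and the sign of $\eta_i$ is redrawn at each of its zeros. Then $\sum_i\eta_i^2=1$, $\eta_i^2\le3/s$ and $\int\eta_i^2\ge1/(2s)$. The vector $\eta$ is $K$-Lipschitz, and each $\eta_i$ is $K/\sqrt s$-Lipschitz. Each sign acts on at most two adjacent bins out of the $B$ equal bins.

Fix $s$ disjoint groups of $\lfloor p/s\rfloor=1/\delta$ predictors, the first of which contains predictor 1. Choose $j_i$ uniformly from group $i$, independently, and set $\beta_{j_i}=\eta_i$. All other coefficients are zero. Every realization satisfies (C2).

Let $P_0$ be the law of the sample under which $\mathbf x$, $u$ and $Y$ are independent with their given marginals. These marginals do not depend on $\boldsymbol\beta$. As in Damian et al. (2024), expanding the link in Hermite polynomials gives the likelihood ratio

$$L_{\boldsymbol\beta}=\prod_{i=1}^n\sum_{k\ge0}\zeta_k(Y_i)\,h_k\{\mathbf x_i^{\mathsf T}\boldsymbol\beta(u_i)\}.$$

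Put $\phi(z)=\sum_{k\ge1}\lambda_k^2z^k$, so that $\phi(1)=\chi$. Orthogonality gives

$$E_0L_{\boldsymbol\beta}L_{\boldsymbol\beta'}=\Big\{1+\int\phi(\boldsymbol\beta^{\mathsf T}\boldsymbol\beta')\Big\}^n\le\exp\Big\{n\int\phi(\boldsymbol\beta^{\mathsf T}\boldsymbol\beta')\Big\}. \tag{A.3}$$

The inequality uses $1+\phi\ge0$ on $[-1,1]$, which holds because $1+\phi$ is an inner product of likelihood ratios. For an independent copy $\eta'$ and $O\subseteq\{1,\dots,s\}$, define

$$\rho_O=\sum_{i\in O}\eta_i\eta_i',\qquad M_O(z)=E\exp\Big\{n\int\phi(z\rho_O)\Big\}.$$

The following is a second-moment calculation in the manner of Ingster and Suslina (2003).

**Lemma 5.** *(i) If $z\ge1$ and $3z|O|/s\le\varrho\le1$, then*

$$\log M_O(z)\le C\big[n\varrho^{k_e}+\min\{n\varrho^{k_o},\ n^2\varrho^{2k_o}/K\}\big].$$

*(ii) If $n\le cKs$, then for every $O$,*

$$\log M_O(1)\le C\big(ns^{-k_e/2}+n^2s^{-k_o}/K\big).$$

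*Proof.* Split $\phi=\phi_o+\phi_e$ into its odd and even parts. On $[-1,1]$ we have $|\phi_o(x)|\le\chi|x|^{k_o}$ and $0\le\phi_e(x)\le\chi|x|^{k_e}$. Let $V_b$ and $V_b'$ be the integrals of $n\phi_o(z\rho_O)$ and $n\phi_e(z\rho_O)$ over bin $b$, and put $m=n/B$. Each $V_b$ is symmetric. The pairs $(V_b,V_b')$ with odd $b$ are independent, and so are those with even $b$. Hölder's inequality with four factors gives

$$\log M_O(z)\le\frac14\sum_{b=1}^B\big(\log Ee^{4V_b}+\log Ee^{4V_b'}\big). \tag{A.4}$$

In case (i), $|z\rho_O|\le\varrho$. Thus $V_b'\le m\chi\varrho^{k_e}$ and $|V_b|\le v$, where $v=m\chi\varrho^{k_o}$. Symmetry gives $\log Ee^{4V_b}\le\log\cosh4v\le\min(4v,8v^2)$. Substitute these bounds in (A.4) and use $B\ge K/6$.

In case (ii), Jensen's inequality reduces the problem to bounding $Ee^{4m\phi_o(\rho)}$ and $Ee^{4m\phi_e(\rho)}$ for $\rho=\rho_O(u)$ at a fixed $u$. This $\rho$ is a weighted sum of independent signs whose squared weights sum to at most $3/s$. Therefore

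$$Ee^{x\rho}\le e^{3x^2/(2s)},\qquad E|\rho|^ie^{s\rho^2/12}\le C_is^{-i/2}.$$

Choose $c$ so that $4m\chi\le s/12$. The inequality $e^x\le1+xe^x$ gives

$$Ee^{4m\phi_e(\rho)}\le1+Cms^{-k_e/2}.$$

By symmetry, $Ee^{4m\phi_o(\rho)}\le E\cosh(4m\chi|\rho|^{k_o})$. If $k_o=1$, this is at most $\exp(24m^2\chi^2/s)$. If $k_o\ge3$, the inequality $\cosh x\le1+x^2e^{|x|}$ bounds it by $1+Cm^2s^{-k_o}$. Substitution in (A.4) finishes the proof. ∎

*Proof of Theorem 1(ii).* Let $P_{\mathcal A}$ be the law of the sample given $\mathcal A$, averaged over the signs. By Jensen's inequality, $\mathrm{KL}(P_{\mathcal A}\Vert P_0)$ is at most the logarithm of the second moment of its likelihood ratio. So (A.3) gives

$$\mathrm{KL}(P_{\mathcal A}\Vert P_0)\le\min\{n\chi,\ \log M_{\{1,\dots,s\}}(1)\}.$$

If $n\le cn_{\rm all}$, then either $n\le2cs\ell$, or $n$ is at most $2c$ times each term of the minimum in $n_{\rm all}$. Use the bound $n\chi$ in the first case and Lemma 5(ii) in the second. For small $c$, both give $\mathrm{KL}\le0.03s\ell$.

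By the inequality of arithmetic and geometric means, a set of size at most $p^{2/3}$ contains at most $(p^{2/3}/s)^s$ of the $\delta^{-s}$ possible supports. Also $s/\delta\ge15p/16$ and $p\ge64$. If the data were drawn from $P_0$ independently of $\mathcal A$, the success probability would thus be at most

$$\{(16/15)p^{-1/3}\}^s\le e^{-0.3s\ell}.$$

Fano's inequality bounds the average success probability under the prior by $(0.03s\ell+\log2)/(0.3s\ell)<1/4$. ∎

### *Appendix B: Proof of Theorem 2*

Let $k\in\{k_o,k_e\}$ be the order that attains the minimum in $n_{\rm mar}$. For $C$ large, $k\le\log n$. With probability at least $1-n^{-1/\kappa}$, one of the responses set aside is good for order $k$. By Chebyshev's inequality, the Poisson subsample is available except with probability at most $4/n\le n^{-1/\kappa}$. Condition on the responses set aside. Since $\log n\le p$, we have $t\le C\ell$.

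**Step 1.** Let $j\notin\mathcal A$. By (2.2), Lemma 2 applies with $a=0$ at every point of $\mathcal G$. Thus $\widehat\omega_j\le7\sqrt t$ except with probability $2|\mathcal G|e^{-t}=2p^{-2}$.

**Step 2.** Let $j\in\mathcal A$, take a good $y$, and put $a=(\kappa/s)^k$.

If $k$ is even, take $B=1$. The constant sign of $\tau$ and Jensen's inequality give

$$\theta=\Big(\int\tau\gamma_j^k\Big)^2\ge\kappa^{-2}(\kappa s)^{-k}.$$

If $k$ is odd, (C2) gives $\mathrm{TV}(\gamma_j^k)\le kK\sqrt a$. Lemma 3 and Jensen's inequality then yield

$$\theta\ge\kappa^{-2}(\kappa s)^{-k}-2kaK/B.$$

Take for $B$ a power of two between $C'K$ and $2C'K$, with $C'$ a large constant. Since $n\ge C\sqrt K$, we have $B\le n^2$.

In both cases $\theta\ge c'a$ for a constant $c'\in(0,1)$. Choose $R$ as in the second part of Lemma 2. Then $R\le\max(1,2\nu a)\le n^2$, so $(y,k,B,R)\in\mathcal G$. The assumption $n\ge Cn_{\rm mar}$ implies (A.1) with $q=1$ and $\epsilon=c'/3$. Hence $\nu\theta/\sqrt{BR}\ge21\sqrt t$, and $\widehat\omega_j\ge14\sqrt t$ except with probability $2e^{-t}$.

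A union bound over $j$ completes the proof. ∎

### *Appendix C: Proof of Theorem 3*

*Proof of (i).* Fix a support $\mathcal A$ from the prior, keep the signs random, and let $j=j_1$. Observe only the responses, the exposures and the predictors in $\{j\}\cup\mathcal A^c$. Integrating out the other predictors replaces $h_k(\mathbf x^{\mathsf T}\boldsymbol\beta)$ in $L_{\boldsymbol\beta}$ by $\beta_j^kh_k(X_j)$. As in (A.3), the mixture likelihood ratio has second moment at most $M_{\{1\}}(1)$. Lemma 5(i) with $\varrho=3/s$ bounds this by $p^{1/12}$ when $n\le cn_{\rm mar}$.

If $j$ is retained, it ranks in the top $d$ within $\{j\}\cup\mathcal A^c$. Under $P_0$ these predictors are exchangeable, so that event has probability at most $d/(p-s+1)$. By the Cauchy–Schwarz inequality, its probability averaged over the signs is at most

$$\{p^{1/12}d/(p-s+1)\}^{1/2}\le2p^{-1/8}.$$

Some choice of signs satisfies the same bound. ∎

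*Proof of (ii).* Let $P$ be the law of the sample under the prior, and let $P^*$ be its law given $1\in\mathcal A$. Put $\mathcal D=(u_i,Y_i)_{i\le n}$. Then $\mathcal D$ is independent of $\mathcal A$ and has the same law under $P$, $P^*$ and $P_0$. Let $L$ be the likelihood ratio of either $P$ or $P^*$ with respect to $P_0$. Let $L_i$ be its component of Hermite degree $i$ in the predictor values, so that $L_0=1$.

**Step 1.** We show that, for both choices of $L$,

$$\sum_{i=1}^{2D}(2D)^iE_0L_i^2\le\epsilon/144. \tag{C.1}$$

Draw two independent models, and let $O$ be the set of groups in which they select the same predictor. The calculation in (A.3), degree by degree, shows that $E_0L_i^2$ is the coefficient of $z^i$ in

$$E\Big\{1+\int\phi(z\rho_O)\Big\}^n.$$

Given $O$, all coefficients are nonnegative, because every mixed moment of independent uniform signs is 0 or 1.

Put $m_0=\lceil2D\log(4Dn)+\log(288/\epsilon)\rceil$, and choose $C$ so that $\Lambda\ge6Dm_0$. If $|O|\le m_0$, the conditional sum in (C.1) is at most $M_O(2D)-1$. Lemma 5(i) with $\varrho=\Lambda/s$ bounds this by $\epsilon/288$ for small $c$.

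For any $O$, we have $\lambda_k^2\le1$ and $|\rho_O|\le1$, so the coefficients are at most those of $(1-z)^{-n}$. The conditional sum is therefore at most

$$(2D)^{2D}\binom{n+2D}{2D}\le(4Dn)^{2D}.$$

Under either prior, $|O|$ is stochastically at most $1+\mathrm{Bin}(s,\delta)$, and $s\delta\le1/4$. Hence $\Pr(|O|>m_0)\le4^{-m_0}$. This event contributes at most $\epsilon/288$, which proves (C.1).

**Step 2.** We use Gaussian hypercontractivity (Janson, 1997, Chapter 5). It states that a polynomial $g$ with Hermite components $g_i$ satisfies $\|g\|_r^2\le\sum_i(r-1)^i\|g_i\|_2^2$ for $r\ge2$.

Let $\mathcal E$ be the event that $\sum_{i=1}^{2D}(2D)^iE_0(L_i^2\mid\mathcal D)\le1/36$ for both likelihood ratios. By (C.1) and Markov's inequality, $\Pr(\mathcal E^c)\le\epsilon/2$.

Condition on $\mathcal D\in\mathcal E$ and take norms under $P_0$. Put $g=\sum_{i=1}^{2D}L_i$. Since $f^2$ has degree at most $2D$, Hölder's inequality and hypercontractivity give

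$$\big|E_0\{(L-1)f^2\mid\mathcal D\}\big|\le\|g\|_{2D}\,\|f\|^2_{4D/(2D-1)}\le\frac16\Big(\frac{2D+1}{2D-1}\Big)^D\|f\|_2^2\le\frac12\|f\|_2^2.$$

Applying this to both likelihood ratios shows that $E^*(f^2\mid\mathcal D)\le3E(f^2\mid\mathcal D)$ on $\mathcal E$.

We may assume $Ef^2<\infty$. Splitting according to $\mathcal E$ and using the Cauchy–Schwarz inequality,

$$E\{fI(1\in\mathcal A)\}\le\big(\sqrt3\,\delta+\sqrt{\delta\epsilon/2}\big)(Ef^2)^{1/2}.$$

Minimizing the resulting quadratic in $(Ef^2)^{1/2}$ gives

$$E\{f-I(1\in\mathcal A)\}^2\ge\delta-\big(\sqrt3\,\delta+\sqrt{\delta\epsilon/2}\big)^2\ge(1-\epsilon-6\delta)\,\delta.\qquad ∎$$

## References

Cai, T., Chakraborty, A. and Kpotufe, S. (2026). The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society: Series B*, 80:551–577.

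Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48:1148–1185.

Chen, S., Wu, B., Lu, M., Yang, Z. and Wang, T. (2026). Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.

Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society: Series B*, 70:849–911.

Fan, J., Ma, Y. and Dai, W. (2014). Nonparametric independence screening in sparse ultra-high dimensional varying coefficient models. *Journal of the American Statistical Association*, 109:1270–1284.

Guerre, E. and Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory*, 18:1139–1171.

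Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Jiang, B. and Liu, J. S. (2014). Variable selection for general index models via sliced inverse regression. *The Annals of Statistics*, 42:1751–1786.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Liu, J., Li, R. and Wu, R. (2014). Feature selection for varying coefficient models with ultrahigh dimensional covariates. *Journal of the American Statistical Association*, 109:266–274.

Neykov, M., Lin, Q. and Liu, J. S. (2015). Signed support recovery for single index models in high-dimensions. arXiv:1511.02270.

Ramesh, L., Murthy, C. R. and Tyagi, H. (2021). Sample-measurement tradeoff in support recovery under a subgaussian prior. *IEEE Transactions on Information Theory*, 67(12).

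Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *The Annals of Statistics*, 50:1833–1858.

Wen, C., Pan, W., Huang, M. and Wang, X. (2018). Sure independence screening adjusted for confounding covariates with ultrahigh dimensional data. *Statistica Sinica*, 28:293–317.

Zhou, Y., Liu, J., Hao, Z. and Zhu, L. (2018). Model-free conditional feature screening with exposure variables. arXiv:1804.03637.

Zhu, L. P., Li, L., Li, R. and Zhu, L. X. (2011). Model-free feature screening for ultrahigh-dimensional data. *Journal of the American Statistical Association*, 106:1464–1475.
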